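# Breaking Posterior Symmetries Breaks All Ties in Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** De, Salehi and Gorodetsky found a rank condition on the Gaussian prior means that holds exactly when no fixed change of basis preserves the posterior of a low-rank factorization. This leaves open whether the posterior singles out one pair of factors, since two modes can tie without being related by such a symmetry. We prove that the same condition characterizes two much stronger properties. First, under a mild size assumption and for arbitrary observations, almost every rank-$r$ matrix has exactly one most probable factorization. Second, for complete or expanding observation patterns and almost all data, the critical points of the posterior are nondegenerate and have pairwise different densities. In particular, the global mode is unique. For isotropic priors, a random pattern of $O(n(r+\log n))$ entries of an $n\times n$ matrix suffices for all prior means simultaneously, and this order is optimal.

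**Keywords:** matrix completion, Bayesian inference, posterior symmetry breaking, identifiability, Morse functions, expander graphs

## 1 Introduction

In matrix completion, a matrix $X\in\mathbb R^{m\times n}$ is estimated from data
$$y=\mathcal P_\Lambda(X)+\eta,$$
where $\mathcal P_\Lambda$ extracts the entries in a set $\Lambda$ and $\eta$ is Gaussian noise. The usual Bayesian model writes $X=AB^\top$, with $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$, and puts Gaussian priors on the factors. The likelihood cannot distinguish $(A,B)$ from $(AW,BW^{-\top})$ for an invertible $W$. We ask which priors remove this ambiguity.

### 1.1 Related Works

Salakhutdinov and Mnih (2008) developed MCMC methods for Bayesian matrix factorization, and Nakajima and Sugiyama (2011) described symmetries that survive under zero-mean priors. The closest work to ours is De, Salehi and Gorodetsky (2020). Their main theorem says that no $W\ne I$ preserves the posterior if and only if the prior means satisfy condition (R) below. It concerns a single $W$ applied to all factor pairs, and does not address uniqueness or nondegeneracy of modes.

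Those properties are classical when the *prior* is generic. For fixed data, almost every linear perturbation of the negative log posterior is a Morse function with a unique minimizer (compare Milnor, 1963, §6). This covers means with all $(m+n)r$ entries drawn at random, but it does not decide whether a given mean works. Mehta et al. (2018) and Bottman, Cooper and Lerario (2023) obtain nondegeneracy from a separate generic penalty on each parameter. Those penalties preserve sign symmetries, so ties remain. Kamber and Parhi (2026) study uniqueness of the optimal product under a zero-centered penalty. In contrast, we fix an arbitrary prior from the model, use only genericity of the data, and determine the factors themselves.

Several of our tools come from rigidity theory. The comparison of two configurations through a shared stress matrix is due to Connelly (2005) and Gortler, Healy and Thurston (2010). Singer and Cucuringu (2010) brought it to noiseless matrix completion; see Hamaguchi and Tanigawa (2024) for random patterns. Products of kernel vectors serve as normal vectors in the strong Arnold property (Colin de Verdière, 1990). Our use of disjoint paths adapts Linial, Lovász and Wigderson (1988), and Example 2 adapts the reflection argument of Hendrickson (1992).

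### 1.2 Our Contributions

We strengthen the conclusion of the main theorem of De et al. while keeping their condition on the means.

- Theorem 1 shows that (R) is equivalent to uniqueness of the most probable factorization of almost every rank-$r$ matrix. It needs no assumption on the observations.
- Theorem 3 shows that, for complete or expanding patterns, (R) is equivalent to almost sure uniqueness of the global mode. It is also equivalent to the almost sure absence of all ties and degeneracies among critical points.
- Corollary 4 and Example 2 show that, for isotropic priors on square matrices, $\Theta((r+\log n)/n)$ is the sampling rate at which this equivalence begins to hold for all means.

Section 2 sets up the model, and Section 3 states the results. Section 4 gives examples in which (R) holds but ties persist. Section 5 concludes. The longer proofs are in the appendices.

## 2 Notations and Bayesian Inference Setup

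### 2.1 Notations

Throughout, $1\le r\le n\le m$. We view $\Lambda$ as the edge set of a bipartite graph. Its vertex set $V$ has two *sides*, the $m$ rows and the $n$ columns. A set is *one-sided* if it lies in one side. We write $N(T)$ for the set of neighbors of $T$.

We identify $L\in\mathbb R^\Lambda$ with the symmetric $V\times V$ matrix that has these entries on edges and zeros elsewhere. For $k,w\in\mathbb R^V$, put
$$k\circ w=(k_uw_v+k_vw_u)_{uv\in\Lambda}.$$
Then $k^\top Lw=\langle L,k\circ w\rangle$, with the inner product taken in $\mathbb R^\Lambda$.

### 2.2 Prior and Likelihood Models

We use the model of De et al. The noise has precision $\tau>0$, and the factor columns have independent priors
$$a_j\sim\mathcal N(\mu_{a,j},\tau_{a,j}^{-1}I_m),\qquad b_j\sim\mathcal N(\mu_{b,j},\tau_{b,j}^{-1}I_n).$$
Let $c_1,\dots,c_q$ be the distinct values of $(\tau_{a,j}\tau_{b,j})^{1/2}$. Let $G_\ell$ be the group of indices $j$ giving the value $c_\ell$, and put $r_\ell=|G_\ell|$. Isotropic priors have $q=1$. The rank condition of De et al. is
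$$P_\ell=\begin{bmatrix}\tau_{a,j}^{1/2}\mu_{a,j}\\ \tau_{b,j}^{1/2}\mu_{b,j}\end{bmatrix}_{j\in G_\ell}\quad\text{has full column rank for every }\ell.\tag{R}$$

We call the prior *exceptional* if $q=1$, $m=n=r$, and the upper and lower blocks $P_a,P_b$ of $P_1$ satisfy $P_a^\top P_a=P_b^\top P_b$. Our size assumption is
$$n\ge5r,\quad\text{or}\quad q=1\text{ and the prior is not exceptional}.\tag{S}$$

### 2.3 The Posterior and its Critical Points

Multiply $a_j$ by $(\tau_{a,j}/\tau_{b,j})^{1/4}$ and divide $b_j$ by the same number. This preserves $AB^\top$. Stack the rescaled factors into $Z\in\mathbb R^{V\times r}$, and let $Z_\ell$ consist of the columns in $G_\ell$. Up to a constant, the negative log posterior is
$$F_y(Z)=E(Z)+\frac\tau2\|y-x(Z)\|^2,\qquad E(Z)=\frac12\sum_\ell\|c_\ell^{1/2}Z_\ell-P_\ell\|_F^2,$$
where $x(Z)=((ZZ^\top)_{uv})_{uv\in\Lambda}$. Its global minimizers are the *global modes*. They exist because $E$ grows quadratically.

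With $L=\tau(y-x(Z))$, the critical point equations are
$$(c_\ell I-L)Z_\ell=c_\ell^{1/2}P_\ell,\qquad 1\le\ell\le q.\tag{1}$$

We count degrees of freedom using derivations. Let $\mathbb F$ be the countable field generated by $\tau$, the fourth roots of the prior precisions, and the entries of the means. A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ that obeys the product rule and vanishes on $\mathbb F$. Derivations form a real vector space. They act entrywise on arrays and obey the chain rule for polynomials over $\mathbb F$. For a finite array $t$, put
$$\operatorname{dof}(t)=\dim\{\partial t:\partial\text{ a derivation}\}.$$

We use the following standard fact, which holds for any subfield of $\mathbb R$ in place of $\mathbb F$ (Lang, 2002, Chapter VIII, §5). *Finitely many reals are algebraically independent over $\mathbb F$ if and only if the values of a derivation on them can be prescribed arbitrarily.* Since $\mathbb F$ is countable, almost every array has algebraically independent entries.

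## 3 Breaking the Ties with Non-Zero Mean Priors

Our first result compares factorizations of the same matrix.

**Theorem 1 (Unique factorization).** *Assume (S), and let $\Lambda$ and $y$ be arbitrary. Then (R) holds if and only if, for almost every $(A_0,B_0)$, the posterior density has exactly one maximizer on*
$$\{(A,B):AB^\top=A_0B_0^\top\}.$$

Under (S), this contains the sufficiency statement of De et al. A symmetry $W$ must fix the unique maximizer $(A,B)$. Since $A$ has full column rank, $W=I$. The theorem also constrains transformations in which $W$ depends on $(A,B)$: if they preserve the density, they too must fix these maximizers.

To compare factorizations of different matrices, we need an assumption on the pattern.

**Definition 2.** For an integer $1\le\Delta\le n$, the pattern $\Lambda$ is *$\Delta$-expanding* if every one-sided set $T$ is adjacent to at least a fraction $\min\{\Delta|T|/n,\,0.99\}$ of the opposite side.

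We call the model *admissible* if either all entries are observed and (S) holds, or $\Lambda$ is $\Delta_0$-expanding, where
$$\Delta_0=10^5r+400(q-1)r^2.$$
We have not optimized the constants. The following is our main result.

**Theorem 3 (Breaking all ties).** *In an admissible model, the following are equivalent.*

1. *The rank condition (R) holds.*
2. *For almost every $y$, the posterior has exactly one global mode.*
3. *For almost every $y$, the function $F_y$ has finitely many critical points, its Hessian is nonsingular at each of them, and its values at them are pairwise distinct.*

The noise has a density, so under (R) statements 2 and 3 hold with probability one for every true matrix. Both theorems are proved in Appendix A. We first record two consequences.

**Corollary 4.** *There is an absolute constant $C$ with the following property. Observe each entry independently with probability*
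$$\gamma\ge C\,\frac{r+(q-1)r^2+\log m}{n}.$$
*Then, with probability at least $1-1/m$, the equivalence in Theorem 3 holds simultaneously for all priors with these values of $r$ and $q$.*

*Proof.* Put $\Delta=\lceil\Delta_0+2\cdot10^5\log m\rceil$ and choose $C$ so that $\gamma n\ge10\Delta$. It suffices to verify $\Delta$-expansion for sets of size $t\le\lceil n/\Delta\rceil$. Let $\alpha=\min\{\Delta t/n,0.99\}$, so that $\alpha\ge0.49\Delta t/n$.

Vertices of the opposite side are adjacent to a given $t$-set independently, each with probability at least $1-e^{-10\alpha}\ge1.01\alpha$. By the Chernoff bound, the set fails to expand with probability at most $\exp(-4\cdot10^{-5}\alpha n)\le m^{-3t}$. There are at most $2m^t$ such sets, and $\sum_{t\ge1}2m^{-2t}\le1/m$. ∎

**Corollary 5.** *In an admissible model satisfying (R), the following hold for almost every $y$.*

1. *Every diffeomorphism $g$ with $F_y\circ g=F_y$ fixes every critical point.*
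2. *If the prior and noise precisions are all multiplied by $\beta\to\infty$, the total variation distance between the posterior and its Gaussian Laplace approximation tends to zero.*

*Proof.* The map $g$ sends a critical point to a critical point with the same value, which proves the first claim. For the second, the density is proportional to $e^{-\beta F_y}$. The minimizer $Z_*$ is unique and nondegenerate, and $F_y$ grows at least quadratically. Hence $F_y(Z)-F_y(Z_*)\ge\varepsilon\|Z-Z_*\|_F^2$ for some $\varepsilon>0$. Substitute $Z=Z_*+\beta^{-1/2}H$ and apply dominated convergence. ∎

For example, (R) holds for $\mu_{a,j}=\varepsilon e_j$ and $\mu_{b,j}=0$, with any $\varepsilon\ne0$. Thus $r$ arbitrarily small non-zero entries in the means remove all ties. Fewer than $r$ cannot do so.

Both theorems rest on the following statement, proved in Appendices B and C.

**Proposition 6.** *Assume (R) and admissibility. Suppose that $L\in\mathbb R^\Lambda$ and $Z$ satisfy (1), and that $\operatorname{dof}(L,Z)\ge|\Lambda|$. Then every $c_\ell I-L$ is invertible.*

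The two appendices share their first step. Put
$$K_\ell=\ker(c_\ell I-L),\qquad d_\ell=\dim K_\ell,\qquad s=|\Lambda|-\operatorname{dof}(L).$$
Equation (1) gives $P_\ell^\top K_\ell=0$. If $\partial L=0$, it also shows that the columns of $\partial Z_\ell$ lie in $K_\ell$. Hence $\operatorname{dof}(L,Z)\le\operatorname{dof}(L)+\sum_\ell d_\ell r_\ell$, and so
$$s\le\sum_\ell d_\ell r_\ell.\tag{2}$$
We will show that any non-zero $K_\ell$ imposes more constraints on $L$ than (2) allows.

## 4 Examples

Both examples have $q=1$ and satisfy (R), so they have no symmetry in the sense of De et al. We write $c=c_1$ and $P=P_1$.

### 4.1 Example 1: A Fully Observed Matrix

We show that both theorems fail for every exceptional prior satisfying (R). The two blocks of $P$ are then invertible and differ by an orthogonal factor on the left. After an orthogonal change of coordinates in $B$ and in the data matrix $Y$, both rescaled factors have the same invertible mean $M$. Expanding squares gives
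$$E=\frac c2\|A+B-M\|_F^2-c\operatorname{tr}(AB^\top)+\text{const},$$
$$F_Y=\frac c2\|A+B-M\|_F^2+\frac\tau2\Big\|Y+\frac c\tau I-AB^\top\Big\|_F^2+\text{const}.$$

The map $A\mapsto A(M-A)^\top$ vanishes at $A=0$ and $A=M$, and its derivative is invertible at both points. Every small $X$ therefore has two factorizations with $A+B=M$. Both minimize $E$ among the factorizations of $X$, and both are global modes when $Y=X-(c/\tau)I$. Thus (S) is exact when $q=1$.

### 4.2 Example 2: A Partially Observed Matrix

Suppose that $m+n\ge r+2$ and that some edge $uv$ has $\deg u+\deg v\le r+1$. We construct means satisfying (R) for which an open set of data has at least two global modes.

The set $T$ of other neighbors of $u$ and $v$ has at most $r-1$ elements. Choose $P$ of rank $r$, with zero rows at $u,v$ and independent rows on $T$. For a small weighting $L'$ of the edges avoiding $u,v$, and for $\xi\in\mathbb R^r$, make the following choices.

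- Extend $L'$ to $L$ by $L_{uv}=c$ and by zero on the other edges at $u,v$.
- Give $Z$ the row $\xi^\top$ at both $u$ and $v$, and the rows of $c^{1/2}(cI-L')^{-1}P$ elsewhere.
- Set $y=L/\tau+x(Z)$.

Then (1) holds and $cI-L$ is positive semidefinite. The identity
$$F_y(Z+H)-F_y(Z)=\tfrac12\operatorname{tr}\big(H^\top(cI-L)H\big)+\tfrac\tau2\|x(Z+H)-x(Z)\|^2$$
shows that $Z$ is a global mode. Take $\xi$ outside the span of the rows $z_t$, $t\in T$. Reversing its component orthogonal to this span preserves $y$ and gives a second global mode.

It remains to check that $(L',\xi)\mapsto y$ is a submersion at $L'=0$ and such a $\xi$. On edges avoiding $u,v$, the data do not depend on $\xi$. Their derivative in $L'$ is the positive definite matrix $\tau^{-1}I+c^{-1}JJ^\top$, where $J$ is the Jacobian of $x$ on those edges. The other data are $c/\tau+\|\xi\|^2$ and $\xi^\top z_t$ for $t\in T$. These have independent gradients in $\xi$, as required.

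Now let $m=n\to\infty$, and sample at a rate with $\gamma n\le\max\{r,\log n\}/100$ and $\gamma n^2\to\infty$. The required edge exists with probability tending to one:

- If $r\ge\log n$, a given degree reaches $r/2$ with probability at most $(e/50)^{r/2}\le n^{-1.4}$. So with high probability edges exist and all of them qualify.
- If $r<\log n$, the number of isolated edges has mean $\mu=n^2\gamma(1-\gamma)^{2n-2}\to\infty$. Its second moment is at most $\mu+\mu^2(1-\gamma)^{-2}$, so Chebyshev's inequality applies.

Thus the rate in Corollary 4 is optimal up to a constant when $q=1$ and $m=n$.

## 5 Conclusion

In admissible models, the condition that removes linear symmetries is also the exact condition for a unique posterior mode and for the absence of all ties among critical points. Local modes of smaller density may remain, and we make no claim about mixing times. For $q>1$, we do not know whether the term $(q-1)r^2$ is needed, and the range $r\le n<5r$ remains open.

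## Appendix A. Proofs of Theorems 1 and 3

### A.1 Proof of Theorem 1

In this proof $x$ denotes the full product map, with values in $\mathbb R^{m\times n}$. The likelihood is constant on the factorizations of a given $X$, so we minimize $E$ over this closed set. A minimizer exists.

**Step 1: necessity.** Suppose that $P_\ell\zeta=0$ for a unit vector $\zeta$. As De et al. observed, the reflection
$$Z_\ell\mapsto Z_\ell(I-2\zeta\zeta^\top)\tag{3}$$
preserves $E$ and $x$. It moves every $Z$ of full column rank. So no rank-$r$ matrix has a unique best factorization.

**Step 2: multipliers.** Assume (R). Let $(A_0,B_0)$ have algebraically independent entries over $\mathbb F$, and put $X=A_0B_0^\top$. For every factorization $Z$ of $X$, the Jacobian $J$ of $x$ at $Z$ has the same range
$$\mathcal T=\{\dot AB_0^\top+A_0\dot B^\top\}=\{\partial X:\partial\text{ a derivation}\}.$$
Its kernel is $\{(A\Gamma,-B\Gamma^\top):\Gamma\in\mathbb R^{r\times r}\}$, the tangent space to the set of factorizations.

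A minimizer therefore satisfies $\nabla E(Z)=J^\top L$ for all $L$ in some coset of $\mathcal T^\perp$. This is equation (1) for the complete pattern. The chain rule gives
$$\partial[E(Z)]=\langle L,J\,\partial Z\rangle=\langle L,\partial X\rangle.$$
The left side depends only on the minimum value. Hence all minimizers have the same coset.

**Step 3: uniqueness.** Fix a minimizer $Z$, a point $L_0$ of the coset, and a basis $(O_i)$ of $\mathcal T^\perp$. Take $L=L_0+\sum_it_iO_i$, with the $t_i$ algebraically independent over the field generated by $\mathbb F$ and the entries of $Z$, $L_0$ and the $O_i$.

The derivations that kill $Z$ produce every $\partial L\in\mathcal T^\perp$. Also $\operatorname{dof}(Z)\ge\dim\mathcal T$. Thus $\operatorname{dof}(L,Z)\ge mn$. By Proposition 6, equation (1) has only one solution for this $L$. Every minimizer solves it, so the minimizer is unique. ∎

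### A.2 Proof of Theorem 3

Statement 3 clearly implies statement 2.

**Step 1: statement 1 implies statement 3.** Let $y$ have algebraically independent entries over $\mathbb F$, and let $Z$ be critical. Since $y=L/\tau+x(Z)$, we have $\operatorname{dof}(L,Z)\ge|\Lambda|$. By Proposition 6 and (1), $L$ determines $Z$.

Because $\nabla F_y(Z)=0$, the chain rule gives
$$\partial[F_y(Z)]=\langle L,\partial y\rangle.$$
Here $\partial y$ is arbitrary. Two critical points with the same value therefore have the same $L$, and so they coincide.

The Hessian is $\mathcal H=\mathcal S+\tau J^\top J$, where $J$ is the Jacobian of $x$ and $\mathcal S$ multiplies the $\ell$-th group of columns by $c_\ell I-L$. Applying $\partial$ to $\nabla F_y(Z)=0$ gives $\mathcal H\,\partial Z=\tau J^\top\partial y$. If $\mathcal HH=0$, it follows that $\langle JH,\partial y\rangle=0$ for all $\partial$. Hence $JH=0$, then $\mathcal SH=0$, and finally $H=0$.

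The critical points are thus isolated. There are finitely many, because a real algebraic set has finitely many connected components.

**Step 2: statement 2 implies statement 1.** Suppose that $P_\ell\zeta=0$ for a unit vector $\zeta$, and that $F_y$ has a unique minimizer $Z$. Then (3) fixes $Z$, so $Z_\ell\zeta=0$ and $AB^\top$ has rank below $r$.

Replacing $Z_\ell$ by $Z_\ell+tw\zeta^\top$ changes $F_y$ by $\frac12t^2w^\top(c_\ell I-L)w+O(t^4)$. Thus $c_\ell I-L$ is positive semidefinite, and $|L_{uv}|\le c_\ell$ on every edge. So $y$ lies within sup-norm distance $c_\ell/\tau$ of the cone
$$\mathcal C=\{\mathcal P_\Lambda(X):\operatorname{rank}X<r\}.$$

This cone lies in a proper algebraic subset of $\mathbb R^\Lambda$. For the complete pattern, use an $r\times r$ minor. For an expanding pattern, use $|\Lambda|\ge0.99\Delta_0m>r(m+n)$ and count parameters. The points farther than $c_\ell/\tau$ from $\mathcal C$ therefore form a non-empty open set, on which the global mode is not unique. ∎

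## Appendix B. Proof of Proposition 6 for the Complete Pattern

Suppose that some $d_\ell>0$. Let $\hat L$ be the $m\times n$ block of $L$. A singular value decomposition of $\hat L$ gives bases $k_i=(u_i,v_i)$ of the spaces $K_\ell$, with all the $u_i$ orthonormal and all the $v_i$ orthonormal. For $k_i\in K_\ell$, differentiation gives
$$(c_\ell I-L)\partial k_i=(\partial L)k_i,\qquad P_\ell^\top\partial k_i=0.\tag{4}$$

### B.1 The Case $q=1$

Put $d=d_1$, $K=K_1$ and $H=\ker P_1^\top$. Consider the linear map
$$\Phi:\partial\mapsto(\partial k_i+K)_{i\le d}\in(H/K)^d.$$
If $\Phi(\partial)=0$, then (4) gives $(\partial\hat L)v_i=0$ and $u_i^\top\partial\hat L=0$ for all $i$. Hence
$$\operatorname{dof}(L)\le\operatorname{rank}\Phi+(m-d)(n-d)\le d(m+n-r-d)+(m-d)(n-d)=mn-dr.$$
By (2), equality holds throughout, so $\Phi$ is onto.

Let $\Sigma=\operatorname{diag}(I_m,-I_n)$. The form $k^\top\Sigma k'$ vanishes on $K$. Differentiating $k_i^\top\Sigma k_i=0$ and using surjectivity gives $k_i^\top\Sigma H=0$. So $K$ lies in
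$$H_0=\{w\in H:w^\top\Sigma H=0\}.$$
This subspace is defined by linear equations over $\mathbb F$, so it also contains every $\partial k_1$. Surjectivity now gives $H_0=H$, that is, $\Sigma H\subseteq\operatorname{range}P_1$.

It follows that $m+n-r\le r$. Thus $m=n=r$ and $\operatorname{range}P_1=\Sigma H$. Then $P_1^\top\Sigma P_1=0$, so the prior is exceptional, contrary to (S). ∎

### B.2 The Case $n\ge5r$

Call $\ell$ *light* if $1\le d_\ell<2r_\ell$. Let $k_1,\dots,k_d$ be the basis vectors of the light groups, so that $d<2r$. Put
$$\mathcal U=\operatorname{span}(u_i)_{i\le d},\qquad\mathcal V=\operatorname{span}(v_i)_{i\le d},\qquad\mathcal K=\mathcal U\oplus\mathcal V.$$
The space $\mathcal K$ is invariant under $L$. Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Split $\partial\hat L$ into two diagonal blocks, on $\mathcal U\times\mathcal V$ and $\mathcal U^\perp\times\mathcal V^\perp$, and two mixed blocks.

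**Step 1: the diagonal blocks.** By (4), $k_j^\top(\partial L)k_i=0$ whenever $k_i,k_j$ belong to the same group, light or not. These are $\sum_\ell\binom{d_\ell+1}2$ independent constraints on the diagonal blocks.

**Step 2: the mixed blocks.** Now restrict to derivations for which the diagonal blocks vanish. For $i\le d$, put $\xi_i=\Pi\,\partial k_i$. We have $(\partial L)k_i\in\mathcal K^\perp$. So if $k_i\in K_\ell$, then (4) gives
$$\partial k_i\in\xi_i+K_\ell,\qquad(\partial L)k_i=(c_\ell I-L)\xi_i.$$
The mixed blocks are thus a linear function of $(\xi_i)\in(\mathcal K^\perp)^d$. This space has dimension $d(m+n-2d)$, the same as the space of mixed blocks. It therefore suffices to count constraints on $(\xi_i)$.

Let $e$ be the largest value of $\dim(\mathcal K\cap\operatorname{range}P_\ell)$ over light $\ell$, with $e=0$ if no group is light. By (4), $\xi_i$ is orthogonal to $\Pi\operatorname{range}P_\ell$. This gives at least $\sum_{\text{light}}d_\ell(r_\ell-e)$ independent constraints.

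**Step 3: recovering the loss.** Let $\mathcal F_a\subseteq\mathbb R^m$ be the orthogonal complement of $\mathcal U$ and all the $\mu_{a,j}$. Define $\mathcal F_b\subseteq\mathbb R^n$ likewise. Both have dimension at least $n-d-r$. The constraints of Step 2 do not involve the components $\xi_i^a,\xi_i^b$ of $\xi_i$ in these spaces.

Take a group attaining $e$ and a vector
$$p=\Big(\sum_i\alpha_iu_i,\ \sum_i\beta_iv_i\Big)\in\mathcal K\cap\operatorname{range}P_\ell.$$
Since $\partial p\in\operatorname{range}P_\ell$, projecting onto $\mathcal F_a$ and $\mathcal F_b$ gives
$$\sum_i\alpha_i\xi_i^a=0,\qquad\sum_i\beta_i\xi_i^b=0.$$
As $p$ varies, the vectors $\alpha$ and $\beta$ span spaces whose dimensions sum to at least $e$. We obtain at least $e(n-d-r)$ further independent constraints.

Adding the three counts gives
$$s\ge\sum_\ell\binom{d_\ell+1}2+\sum_{\text{light}}d_\ell r_\ell+e(n-2d-r).$$
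The last term is non-negative. Moreover, $\binom{d_\ell+1}2>d_\ell r_\ell$ whenever $d_\ell\ge2r_\ell$. Hence $s>\sum_\ell d_\ell r_\ell$, contradicting (2). ∎

## Appendix C. Proof of Proposition 6 for Expanding Patterns

Choose $\ell$ with $d=d_\ell$ maximal, and suppose that $d\ge1$. Write $c=c_\ell$, $P=P_\ell$, $S=cI-L$ and $\Delta=\Delta_0$. By (2),
$$s\le rd\le rn.\tag{5}$$
Put $h=\lceil n/\Delta\rceil\le2n/\Delta$. Every one-sided set of $h$ vertices is adjacent to 99% of the opposite side, and every degree is at least $0.99\Delta$.

The proof has three parts:

- Section C.1 turns kernel vectors, and zeros of solutions, into constraints on $L$.
- Section C.2 uses expansion to show that few solutions can vanish on a neighborhood.
- Sections C.3 and C.4 contradict (2) for $q=1$ and $q>1$, respectively.

### C.1 Counting Constraints

For $U\subseteq V$, define
$$K(U)=\{k:k=0\text{ on }U,\ Sk=0\text{ off }U\},$$
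$$\mathcal W(U)=\{w:w=0\text{ on }U,\ Sw=P\theta\text{ off }U\text{ for some }\theta\},$$
and put $\nu(U)=\dim K(U)$. Since $c\ne0$, a vector in $K(U)$ is determined by its restriction to either side.

Let $\mathcal R(U)$ consist of those $g\in\mathbb R^\Lambda$ that vanish on edges meeting $U$ and satisfy $\langle\partial L,g\rangle=0$ for all $\partial$. Put $s(U)=\dim\mathcal R(U)$, so that $s(\emptyset)=s$. For $U\subseteq U'$, the difference $s(U)-s(U')$ is the dimension of the restriction of $\mathcal R(U)$ to the edges meeting $U'\setminus U$.

Finally, for a subspace $\mathcal Y\subseteq\mathbb R^V$, let $\rho_{\mathcal Y}(v)$ be the dimension of its restriction to $N(v)$.

**Lemma 7.** *Let $k\in K(U)$, and let $\mathcal Y\subseteq\mathcal W(U)$ be a subspace containing $k$. Suppose that $\mathcal Y\subseteq K(U)$ or $P^\top k=0$. Then $k\circ\mathcal Y\subseteq\mathcal R(U)$. If $k_v\ne0$, then*
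$$s(U)-s(U\cup\{v\})\ge\rho_{\mathcal Y}(v).$$

*Proof.* Let $w\in\mathcal Y$ satisfy $Sw=P\theta$ off $U$, taking $\theta=0$ in the first case. We have $(\partial L)k=S\,\partial k$ off $U$, while $w$ and $\partial k$ vanish on $U$. Hence
$$w^\top(\partial L)k=w^\top S\,\partial k=\theta^\top\partial(P^\top k)=0.$$
On an edge $vu$, the value of $k\circ w$ is $(k_vw+w_vk)_u$. When $k_v\ne0$, the map $w\mapsto k_vw+w_vk$ is an automorphism of $\mathcal Y$. This gives the inequality. ∎

**Lemma 8.** *Let $U\subseteq U'$, and let $\mathcal Y\subseteq\mathcal W(U)$ be a subspace vanishing on $U'$. There is a set $D$, consisting of all but at most $\nu(U')+r$ vertices of $U'\setminus U$, such that*
$$\sum_{u\in D}\rho_{\mathcal Y}(u)\le s(U)-s(U').$$

*Proof.* On the space of pairs $(w,\theta)$ with $w=0$ on $U'$, consider the functionals $f_v=(Sw-P\theta)_v$. The common kernel of those with $v\notin U'$ has dimension at most $\nu(U')+r$. We can therefore choose $D_0\subseteq U'\setminus U$ of at most this size so that the $f_v$ with $v\in D_0\cup(V\setminus U')$ span every $f_u$ with $u\in U'\setminus U$. Put $D=(U'\setminus U)\setminus D_0$.

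For each $u\in D$, we obtain a vector $g^u$ that equals $1$ at $u$, vanishes on $U\cup(D\setminus\{u\})$, and satisfies $\sum_vg^u_vf_v=0$.

Let $w\in\mathcal Y$, with $Sw=P\theta$ off $U$. Then $(\partial L)w=S\,\partial w-P\,\partial\theta$ off $U$, and $\partial w$ vanishes on $U'$. Pairing with $g^u$ shows that $g^u\circ w\in\mathcal R(U)$.

For arbitrary $w^u\in\mathcal Y$, the vector $\sum_{u\in D}g^u\circ w^u$ takes the value $w^u_v$ on each edge $uv$ with $u\in D$. So the restriction of $\mathcal R(U)$ to these edges has dimension at least $\sum_{u\in D}\rho_{\mathcal Y}(u)$. ∎

**Lemma 9.** *For every $U$, we have $\nu(U)\le\min\{s,n/20\}$.*

*Proof.* Choose a set $T$ of $\nu(U)$ coordinates that are independent on $K(U)$, and let $(k^v)_{v\in T}$ be the dual basis. By Lemma 7, all the products $k^u\circ k^v$ lie in $\mathcal R(U)$.

Since $(Lk^v)_v=c$, the vector $k^v\circ k^v$ is non-zero on some edge at $v$. All other $k^u\circ k^u$ vanish on that edge. These vectors are therefore independent, and $\nu(U)\le s$.

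Suppose that $\nu(U)>n/20$. Either side determines a vector of $K(U)$, so we may choose $T$ with $\lceil n/40\rceil$ columns and at least $n/50$ rows. Restricted to the edges inside $T$, the products $k^u\circ k^v$ indexed by those edges form the standard basis. So $T$ contains at most $s$ edges.

However, the rows of $T$ contain at least $\lfloor\Delta/100\rfloor\ge1000r$ disjoint $h$-sets. Each is adjacent to at least $n/40-n/100$ columns of $T$. Thus $s\ge15rn$, contradicting (5). ∎

### C.2 Propagation of Zeros

Define
$$\nu_*=\max\{\nu(U):|U|\le8\nu(U)\}.$$
Then $d\le\nu_*\le\min\{s,n/20\}$, and every $U$ satisfies
$$\nu(U)\le\max\{\nu_*,|U|/8\}.\tag{6}$$

**Lemma 10.** *Let $|U_0|\le8\nu_*$, and let $T_0$ be one-sided with $\Delta|T_0|\ge16\nu_*$. If a subspace $\mathcal Y_0\subseteq\mathcal W(U_0)$ vanishes on $N(T_0)$, then*
$$\dim\mathcal Y_0\le33(s+r)/\Delta.$$

*Proof.* We pass to subspaces with larger and larger zero sets, keeping track of the dimensions lost.

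**Step 1: doubling.** Put $t_j=2^j|T_0|$. We construct increasing sets $U_j$, one-sided sets $T_j$ and decreasing subspaces $\mathcal Y_j\subseteq\mathcal W(U_j)$ such that
$$|T_j|=t_j,\qquad|U_j|\le\Delta t_j/2,\qquad\mathcal Y_j\text{ vanishes on }N(T_j).$$

While $\Delta t_j\le0.99n$, expansion gives $|N(T_j)|\ge\Delta t_j$. Form $U_{j+1}$ by adding $\Delta t_j/2$ new vertices of $N(T_j)$ to $U_j$; note that $\Delta$ is even. By (6),
$$\nu(U_{j+1})+r\le\Delta t_j/8+r\le\Delta t_j/4.$$
Lemma 8 gives at least $\Delta t_j/4$ new vertices whose values of $\rho_{\mathcal Y_j}$ sum to at most $s(U_j)-s(U_{j+1})$. Let $T_{j+1}$ consist of the $2t_j$ of them with the smallest values. Let $\mathcal Y_{j+1}$ be the subspace of $\mathcal Y_j$ vanishing on $N(T_{j+1})$. Then
$$\dim\mathcal Y_j-\dim\mathcal Y_{j+1}\le\frac8\Delta\big(s(U_j)-s(U_{j+1})\big).$$
These bounds telescope. When the construction stops, we have lost at most $8s/\Delta$ dimensions, and the remaining subspace vanishes on 99% of one side.

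**Step 2: the other side.** Apply Lemma 8 with $U=U_0$, taking $U'$ to be the union of $U_0$ and this part of the side. The resulting set $D$ is one-sided and has at least $0.99n-0.4n-0.05n-r\ge n/2$ vertices. Choose the $h$ vertices of $D$ with the smallest values of $\rho$, and require vanishing on their neighbors. This loses at most $2hs/n\le4s/\Delta$ dimensions. The remaining subspace $\mathcal Y$ vanishes on 99% of both sides.

**Step 3: the remaining subspace.** Let $Q$ be the union of the supports of the vectors in $\mathcal Y$. Apply Lemma 8 with $U=U_0$ and $U'=V\setminus Q$. Together with Lemma 9, it gives a new set $D\subseteq V\setminus Q$ with
$$\sum_{u\in D}\rho_{\mathcal Y}(u)\le s,\qquad|(V\setminus Q)\setminus D|\le\min\{0.46n,\ 9s+r\}.$$
In particular, at most $s$ vertices of $D$ have a neighbor in $Q$.

Suppose first that $Q$ contains a one-sided $h$-set. Every such set is adjacent to at least $0.98n-0.46n\ge n/2$ vertices of $D$, so $s\ge n/2$. Choose a set $Q'\subseteq Q$ of $\dim\mathcal Y$ coordinates that are independent on $\mathcal Y$. Let $t$ be the largest number of disjoint one-sided $h$-sets in $Q'$. Since $\rho_{\mathcal Y}(u)\ge|N(u)\cap Q'|$, we also have $s\ge tn/2$. Therefore
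$$\dim\mathcal Y\le(t+2)h\le12s/\Delta.$$

Otherwise, the larger side $Q_1$ of $Q$ satisfies $\Delta|Q_1|<n$. Counting its neighbors in $D$ gives
$$s\ge0.99\Delta|Q_1|-|Q_1|-(9s+r).$$
Hence $\dim\mathcal Y\le2|Q_1|\le21(s+r)/\Delta$.

Adding the losses from Steps 1 and 2 proves the lemma. ∎

**Lemma 11.** *We have $\nu_*\le5r$, and hence $s\le5r^2$.*

*Proof.* Take $U_0$ attaining $\nu_*$, and start from $U=U_0$ and $\mathcal Y=K(U_0)$. As long as some $v$ in the support of $\mathcal Y$ has $\rho_{\mathcal Y}(v)>2r$, add $v$ to $U$ and pass to the subspace vanishing at $v$. Each step lowers $\dim\mathcal Y$ by one. By Lemma 7, it lowers $s(U)$ by more than $2r$. Since $s\le r\nu_*$, we stop with $\dim\mathcal Y\ge\nu_*/2$.

The support of $\mathcal Y$ contains at least $\dim\mathcal Y$ rows. Choose a set $T_0$ of $\lceil16\nu_*/\Delta\rceil$ of them. Requiring vanishing on $N(T_0)$ loses at most $2r|T_0|$ dimensions. Lemma 10, applied with the original $U_0$, gives
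$$\frac{\nu_*}2\le2r\Big(1+\frac{16\nu_*}\Delta\Big)+\frac{33(r\nu_*+r)}\Delta\le2r+\frac{\nu_*}{1000}.$$
So $\nu_*\le5r$. The bound on $s$ follows from (5). ∎

### C.3 The Case $q=1$

By (1) and (R), the space $\mathcal W(\emptyset)$ has dimension $r+d$. By Lemma 11, Lemma 10 applies with $U_0=\emptyset$ and $T_0=\{v\}$ for any vertex $v$. So the subspace of $\mathcal W(\emptyset)$ vanishing on $N(v)$ has dimension at most $66rd/\Delta\le d/2$.

Choose coordinates $v_1,\dots,v_d$ that are independent on $\ker S$. Let $\mathcal Y_t$ be the subspace of $\mathcal W(\emptyset)$ vanishing at $v_1,\dots,v_{t-1}$. It has dimension $r+d-t+1$. It contains a kernel vector that is non-zero at $v_t$, and this vector is orthogonal to the columns of $P$.

Apply Lemma 7 with $U=\{v_1,\dots,v_{t-1}\}$ and sum over $t$. This gives
$$s\ge\sum_{t=1}^d\rho_{\mathcal Y_t}(v_t)\ge\sum_{t=1}^d\Big(r+d-t+1-\frac d2\Big)=rd+\frac d2,$$
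contradicting (5). ∎

### C.4 The Case $q>1$

We must now also exclude cancellation between different groups.

**Lemma 12.** *Let $L'\in\mathbb R^\Lambda$ have algebraically independent entries over $\mathbb F$, and let $Q\subseteq V$ satisfy $3q|Q|\le\Delta/4$. Suppose that $f_1,\dots,f_q$ are supported on $Q$ and that $\sum_\ell(c_\ell I-L')^{-1}f_\ell$ vanishes on $N(v)$ for some $v$. Then all the $f_\ell$ are zero.*

*Proof.* **Step 1: connectivity.** Delete at most $\Delta/4$ vertices, and consider a remaining component with larger side $Q_1$. In the original graph, $|N(Q_1)|\le|Q_1|+\Delta/4<\Delta|Q_1|$. Expansion then forces $N(Q_1)$ to cover 99% of its side. The component thus contains more than half of that side. By expansion again, it contains more than half of the other side. So there is only one component.

**Step 2: disjoint paths.** Choose $T\subseteq N(v)\setminus Q$ with $|T|=q|Q|$. Give the vertices $t\in T$ distinct neighbors $t'\notin Q$. Next, give each vertex of $Q$ a set of $q$ neighbors, all distinct and avoiding $Q$ and the vertices $t'$. The degree bound permits these choices.

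Delete $Q$ and the vertices $t'$. By Step 1 and Menger's theorem, there are $q|Q|$ disjoint paths from the chosen neighbors of $Q$ to $T$. Each $a\in Q$ is therefore joined to $q$ vertices of $T$, by paths that meet only at their starting points in $Q$.

**Step 3: a non-zero determinant.** Consider the square matrix with entries $((c_\ell I-L')^{-1})_{ta}$, with rows indexed by $t\in T$ and columns by $(a,\ell)$. Its determinant is a rational function of $L'$ over $\mathbb F$. It suffices to show that this function is non-zero at one weighting.

Put weight $\varepsilon$ on the paths, weight $\beta_t$ on each edge $tt'$, and zero elsewhere. The matrix becomes block diagonal, with one $q\times q$ block for each $a$. If the path from $a$ to $t$ has $j$ edges, expansion of the inverse in powers of $\varepsilon$ gives the entry
$$\varepsilon^j\left(\frac{c_\ell^{1-j}}{c_\ell^2-\beta_t^2}+O(\varepsilon)\right).$$
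For the $i$-th path from $a$, take $\beta_t$ close to, but different from, $c_i$. The $c_\ell$ are distinct and positive, so the matrix of leading coefficients is strictly diagonally dominant. Every block is therefore invertible for small $\varepsilon\ne0$. ∎

Put $\mathcal W_\ell=\{w:(c_\ell I-L)w\in\operatorname{range}P_\ell\}$. By (1) and (R), this space has dimension $d_\ell+r_\ell$.

**Lemma 13.** *If $w_\ell\in\mathcal W_\ell$ and $\sum_\ell w_\ell$ vanishes on $N(v)$ for some $v$, then all the $w_\ell$ are zero.*

*Proof.* Since $\operatorname{dof}(L)=|\Lambda|-s$, the entries of $L$ outside some set of $s$ edges are algebraically independent. Change these $s$ entries to obtain $L'$ with all entries algebraically independent. Let $Q_0$ be the set of endpoints of the changed edges. By Lemma 11, $|Q_0|\le10r^2$. We have
$$(c_\ell I-L')w_\ell=P_\ell\theta_\ell+\xi_\ell,$$
with each $\xi_\ell$ supported on $Q_0$.

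Suppose that some $w_\ell$ is non-zero at a vertex $a$. Choose distinct neighbors $b_0,\dots,b_r$ of $a$ outside $Q_0$. Choose derivations $\partial_i$ such that $\partial_iL'$ is the indicator of the edge $ab_i$. The vectors $\theta_\ell$ have $r$ entries in total, so some combination $\partial=\sum_i\alpha_i\partial_i$ with $\alpha\ne0$ kills them all. Then
$$f_\ell:=(c_\ell I-L')\,\partial w_\ell=(\partial L')w_\ell+\partial\xi_\ell$$
is supported on $Q=Q_0\cup\{a,b_0,\dots,b_r\}$. Its value at $b_i$ is $\alpha_i(w_\ell)_a$, so the $f_\ell$ are not all zero.

On the other hand, $\sum_\ell(c_\ell I-L')^{-1}f_\ell=\partial\sum_\ell w_\ell$ vanishes on $N(v)$. Since $q\ge2$, we have $3q|Q|\le39qr^2\le\Delta/4$. This contradicts Lemma 12. ∎

We can now finish the proof. Lemma 13 shows that the sum of the $\mathcal W_\ell$ is direct. Hence the symmetric matrices
$$kw^\top+wk^\top,\qquad k\in K_\ell,\quad w\in\mathcal W_\ell,\quad1\le\ell\le q,$$
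span a space of dimension $\sum_\ell\big(d_\ell r_\ell+\binom{d_\ell+1}2\big)$.

Restriction to $\Lambda$ is injective on this space. Indeed, if one of its matrices vanishes on $\Lambda$, then its $v$-th column lies in $\sum_\ell\mathcal W_\ell$ and vanishes on $N(v)$. That column is zero by Lemma 13.

By Lemma 7, whose proof applies to every group, all these restrictions lie in $\mathcal R(\emptyset)$. Therefore
$$s\ge\sum_\ell\Big(d_\ell r_\ell+\binom{d_\ell+1}2\Big)>\sum_\ell d_\ell r_\ell.$$
This contradicts (2) and completes the proof of Proposition 6. ∎
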